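# Differentially Private Selection with Polylogarithmic Server Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *selection* problem, $n$ users hold vectors in $\{0,1\}^d$, and the goal is to find a coordinate where their sum is nearly maximal. Damgård, Keller, Nelson, Orlandi and Pagh solve it with differential privacy and central-model error on $k$ servers, of which $t<k/2$ may be corrupted. Their servers run $d-1$ secure comparisons and therefore exchange $\Omega(d)$ bits.

We show that this cost can be made polylogarithmic in $d$, without computational assumptions or preprocessing, and we determine up to polylogarithmic factors how many servers this takes. Our protocol has error $O(\log(d)/\varepsilon)$ for any number of users. Its servers exchange $\mathrm{poly}(k,\log(nd/\delta))$ bits in total once $k\ge t\cdot\mathrm{polylog}(d/(\varepsilon\delta))$. Conversely, if $k\le \frac t4\log d$, every protocol with this error needs $d^{\Omega(1)}$ bits. Against one corrupted server and for constant $\varepsilon$, the threshold is $\Theta(\log d)$ servers.

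The main tool is a linear secret sharing scheme that withstands $t$ corruptions and lets the servers convert shares of a number, without interaction, into approximate additive shares of any bounded function of that number.

## 1 Introduction

Private selection is the step in which an analyst picks the best of many candidates, such as a feature, a model or the winner of a vote. A trusted curator can perform it with error $O(\log(d)/\varepsilon)$ [MT07]. In Steinke's *multi-central model* [Ste20], the curator is replaced by $k$ servers, each of which receives one message from every user. Damgård et al. [DKN+23] showed how to retain the curator's accuracy in this model, with unconditional privacy against a minority of the servers.

Their protocol adds secret shares locally and then finds the largest noisy sum by secure multi-party computation (MPC). They identify the comparisons in this last step as the bottleneck, and make each one cheaper by truncating integer shares locally. The number of comparisons remains linear in $d$. The same is true of the recent approach of Asi et al. [AFN+26], which needs $\Omega(d)$ calls to a threshold primitive.

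Local truncation is a nonlinear operation that costs no communication. This suggests asking whether the comparisons themselves can be made local. We show that they can, provided the fraction of corrupted servers is small enough, and that such a condition is necessary. Our contributions are:

- A selection algorithm with central-model error that consists of only $O(\log(nd))$ biased coin flips (Section 2).
- A linear secret sharing scheme on which nonlinear functions can be evaluated locally despite $t$ colluding servers. It yields a selection protocol with polylogarithmic communication (Section 3).
- A communication lower bound that holds for arbitrary user encodings and any number of rounds (Section 4).

**Problem formulation.** User $i$ holds $\boldsymbol x^{(i)}\in\{0,1\}^d$, where $n,d\ge2$. Write $\boldsymbol x=\sum_i\boldsymbol x^{(i)}$ and $x^*=\max_\ell x_\ell$. The *error* of an index $\ell$ is $x^*-x_\ell$.

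Each user sends one message to each server, computed from its input, its own coins and possibly a public random string. The servers then interact over private channels and output an index. The sender and recipient of each bit are determined by the bits sent before it. *Server communication* is the worst-case total number of bits exchanged among the servers. It does not include the users' messages. We write $\log$ for the binary logarithm.

**Differential privacy.** The adversary is semi-honest and computationally unbounded. Before any randomness is drawn, it corrupts at most $t$ servers and any set of users. Its *view* consists of their inputs, coins and received messages, the public string and the output.

**Definition 1.1** ([DMNS06, Ste20]). A protocol is $(\varepsilon,\delta)$-*differentially private against $t$ servers* if the following holds for every such adversary. For any two datasets that differ in the vector of one honest user, the corresponding views $V,V'$ satisfy $\Pr[V\in Z]\le e^\varepsilon\Pr[V'\in Z]+\delta$ for all events $Z$.

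**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $1\le t<k/2$, let $\varepsilon\in(0,1]$, and let $\kappa\ge1$ be an integer. Choose one of:*

- *(a) $\sigma=ck$, if $t=1$;*
- *(b) $\sigma=\sqrt{k/t}\,/\,(2\kappa)^C$;*
- *(c) $\sigma=\sqrt k\,/\,(t\log k)^C$.*

*There is a selection protocol that is $(\varepsilon,2^{-\kappa})$-differentially private against $t$ servers, has error $O(\log(d)/\varepsilon)$ with probability at least $1-2/d$, and has server communication*

$$\left(1+2^{-\sigma}\,d/\varepsilon\right)\cdot\mathrm{poly}(k,\kappa,\log(nd)).$$

*Only case (b) uses a public random string.*

The first factor is at most $2$ once $\sigma\ge\log(d/\varepsilon)$. The table summarizes this theorem and the lower bound of Section 4. It takes $\varepsilon$ constant, $n=d^{\Theta(1)}$, $\delta=d^{-\Theta(1)}\le 1/(100n)$ and error $O(\log d)$.

| Servers | Server communication | Source |
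|---|---|---|
| $k=2t+1$ | $d\cdot\mathrm{poly}(k,\log d)$ | [DKN+23] |
| $k=2t+1$ | $\Omega(\sqrt d)$ | Corollary 4.2 |
| $k\le\frac t4\log d$ | $\Omega(d^{1/4}/\log d)$ | Corollary 4.2 |
| $t=1$, $k=O(\log d)$ | $\mathrm{polylog}(d)$ | Theorem 1.2(a) |
| $k=t\cdot\mathrm{polylog}(d)$ | $\mathrm{poly}(t,\log d)$ | Theorem 1.2(b) |
| $k=t^{O(1)}\log^{2+o(1)}d$ | $\mathrm{poly}(t,\log d)$ | Theorem 1.2(c) |

These results are asymptotic. The constants are large, and we do not claim a practical speedup.

**Technical overview.** Split $x\in\mathbb Z_q$ into random summands $r_1,\dots,r_m$, and give server $a$ all of them except $r_a$. For a character $\chi$ of $\mathbb Z_q$, let $\theta_j\in(-\pi,\pi]$ be the angle of $\chi(r_j)$. The sum $S=\sum_j\theta_j$ equals the angle of $\chi(x)$ up to an unknown number of full turns. These turns play the role of the carries that cause the truncation error in [DKN+23].

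The carries need not be computed, because $e^{iS}=\chi(x)$ regardless. Moreover, $|S|\le m/3$ except with exponentially small probability, and in that range the Taylor polynomial of degree $m-1$ approximates $e^{iS}$ to within $(e/3)^m$. Each of its monomials omits some $\theta_a$, so server $a$ can evaluate it. Fourier expansion extends this from characters to other functions, including comparisons. The resulting shares are additive, so each server can sum them over all $d$ coordinates before sending anything.

Collusion is the main difficulty. Two servers break the scheme above, and standard replicated sharing against $t$ servers has so many summands that the angles no longer cancel well enough. We instead share recursively along a tree. The function that a node must evaluate becomes more complicated at every level. We control this by smoothing the angle function, so that the required number of children grows by only a constant factor per level. The probability of a privacy failure is roughly squared at each level, so a shallow tree suffices.

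## 2 Algorithm in the central model

Noisy argmax needs $d$ secret noise values, which the servers cannot afford to distribute. Algorithm 1 first locates $x^*$ approximately and then samples from an exponential mechanism on a window around it. It accesses the data only through sums of monotone functions of single coordinates.

Set $D=\lceil\log d\rceil$, $\Delta_0=\lceil52D/\varepsilon\rceil$ and $\Delta_j=(3/2)^j\Delta_0$. Let $J\ge0$ be the least integer with $3\Delta_J\ge n$, and let $K=\lceil2(J+2)/\varepsilon\rceil$. For rational $a$ and $\Delta>0$ and an integer $H\ge1$, define

$$w_{a,\Delta,H}(x)=K+\sum_{h=0}^{H-1}2^hg_h(x),\qquad g_h(x)=\mathrm{clip}_{[0,K]}\left(\left\lfloor\frac{KH(x-a)}{\Delta}\right\rfloor-hK\right).\tag{1}$$

Each $g_h$ is nondecreasing with values in $\{0,\dots,K\}$. If the floor in (1) equals $hK+r$ with $0\le h<H$ and $0\le r\le K$, the weight is $2^h(K+r)$. Increasing the floor by one therefore multiplies the weight by at most $1+1/K$, and increasing it by $K$ within $[0,KH]$ doubles the weight. Hence $w=w_{a,\Delta,H}$ satisfies:

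- **(W1)** $w$ is nondecreasing, equals $K$ for $x\le a$, and equals $K2^H$ for $x\ge a+\Delta$.
- **(W2)** $w(x+1)\le e^{H/\Delta+1/K}\,w(x)$.
- **(W3)** $w(x+h\Delta/H)=2^hw(x)$ whenever $h$ is an integer and $a\le x\le x+h\Delta/H\le a+\Delta$.

Let $\mathtt{Coin}(W_1,W_0)$ return $1$ with probability $W_1/(W_0+W_1)$, and $0$ otherwise.

> **Algorithm 1: Locate-and-sample**
>
> 1. $\tau\leftarrow0$.
> 2. For $j=J,J-1,\dots,1$: let $w=w_{\tau+\Delta_j,\,\Delta_j,\,3D+2j+2}$. If $\mathtt{Coin}\big(\sum_\ell w(x_\ell),\,K2^{2D+j+1}\big)=1$, set $\tau\leftarrow\tau+\Delta_j$.
> 3. Let $w=w_{\tau-\Delta_0,\,4\Delta_0,\,8D}$ and $I=\{1,\dots,d\}$.
> 4. While $|I|>1$: split $I$ into its first $\lfloor|I|/2\rfloor$ elements $I_0$ and the rest $I_1$. Set $I\leftarrow I_o$, where $o=\mathtt{Coin}\big(\sum_{\ell\in I_1}w(x_\ell),\,\sum_{\ell\in I_0}w(x_\ell)\big)$.
> 5. Return the element of $I$.

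The first lemma is proved in the supplementary material.

**Lemma 1.** *Algorithm 1 is $\varepsilon$-differentially private, even when all coin outcomes are released.*

**Lemma 2.** *Algorithm 1 has error less than $\Delta_0$ with probability at least $1-3/(2d)$.*

*Proof.* We track the invariant that $x^*\in[\tau,\tau+3\Delta_j]$ before iteration $j$. It holds for $j=J$. Since $3\Delta_{j-1}=2\Delta_j$, it can break in only two ways.

- The coin is $1$ although $x^*\le\tau+\Delta_j$. By (W1), the weights then sum to $Kd\le K2^D$.
- The coin is $0$ although $x^*\ge\tau+2\Delta_j$. The weights then sum to at least $K2^{3D+2j+2}$.

In either case the outcome has probability at most $2^{-(D+j+1)}$. Summing over $j$, we have $x^*\in[\tau,\tau+3\Delta_0]$ in Line 3 except with probability $1/(2d)$.

Line 4 returns $\ell$ with probability proportional to $w(x_\ell)$. By (W1) and (W3) with $h=2D$, every $\ell$ with $x_\ell\le x^*-\Delta_0$ has $w(x_\ell)\le2^{-2D}w(x^*)$. These indices have total probability at most $d\,2^{-2D}\le1/d$. ∎

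## 3 Secure computation of selection with little communication

Our ideal functionality is Algorithm 1, with the coin outcomes as leakage. All weight functions are then public, while the sums of weights must remain secret. The servers compute shares of these sums locally and use MPC only to flip the coins.

We use the following standard result. For $t<k/2$, a randomized Boolean circuit of size $s$ can be evaluated with perfect security against $t$ semi-honest servers using $s\cdot\mathrm{poly}(k)$ bits of communication [BGW88]. Security is preserved under sequential composition [Can00].

### 3.1 Secret sharing: construction and properties

Fix an odd modulus $q$ and integers $\lambda,L\ge1$. Put $m_l=A^l\lambda$ for $0\le l\le L$, and $M=m_L$. Here $A\ge2$ is an absolute integer constant, fixed in Section 3.3. Consider the tree of depth $L$ in which every node at depth $l-1$ has $m_l$ children. A public *assignment* maps leaves to servers, and one server may receive many leaves.

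> **Algorithm 2: Tree sharing of $x\in\mathbb Z_q$**
>
> 1. Give the root the value $x\in G_0=\mathbb Z_q$.
> 2. For $l=1,\dots,L$ and each node at depth $l-1$ with value $y\in G_{l-1}$: draw $r_1,\dots,r_{m_l}\in G_{l-1}$ uniformly subject to $\sum_jr_j=y$. Give child $a$ the value $(r_j)_{j\ne a}\in G_l=G_{l-1}^{\,m_l-1}$.
> 3. Send the value of each leaf to its server.

**Addition.** The coins of Algorithm 2 are the first $m_l-1$ summands at each node, which are independent and uniform. The map from the secret and the coins to the leaf values is a group homomorphism. Adding independent sharings leaf by leaf therefore gives a correctly distributed sharing of the sum.

**Secrecy.** Call a set of servers *harmless* for an assignment if the joint distribution of its shares does not depend on $x$.

**Lemma 3.** *If $L=1$ and the leaves go to distinct servers, every single server is harmless. If $k\ge2tM^2$ and the leaves are assigned independently and uniformly, any fixed set $T$ of at most $t$ servers is harmless with probability at least $1-2^{-2^L}$.*

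*Proof.* Call a leaf *exposed* if it is assigned to $T$, and an internal node exposed if at least two of its children are. We claim that below an unexposed node, the distribution of the leaf values held by $T$ does not depend on the node's value.

For a leaf this is vacuous. At an internal node, the subtrees are independent given the children's values. By induction, each unexposed child contributes a fixed distribution. At most one child is exposed, and its value $(r_j)_{j\ne a}$ is uniform whatever the parent's value. This proves the claim. Thus $T$ is harmless whenever the root is unexposed, which gives the first statement.

Under a random assignment, let $\gamma_l$ be the probability that a given node at depth $l$ is exposed. Siblings are exposed independently, so $M^2\gamma_{l-1}\le(M^2\gamma_l)^2$. Since $M^2\gamma_L\le M^2t/k\le1/2$, we get $\gamma_0\le2^{-2^L}$. ∎

**Local evaluation.** An *expression* is a formal sum $\sum_ic_i\chi_i$ of characters, or of monomials, with complex coefficients and with repetitions allowed. Its *mass* is $\sum_i\max(1,|c_i|)$. Mass bounds both the number of terms and $\sum_i|c_i|$, and it is submultiplicative when products are expanded.

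**Theorem 3.1.** *Let $\varphi$ be an expression in the characters of $\mathbb Z_q$ with mass at most $2^\lambda$. There are functions $\varphi_v:G_L\to\mathbb C$, one for each leaf $v$, such that for every $x\in\mathbb Z_q$ the leaf values $y_v$ of a sharing of $x$ satisfy*

$$\Pr\Big[\,\Big|\varphi(x)-\sum_v\varphi_v(y_v)\Big|>2^{-\lambda}\Big]\le2^{-\lambda}.$$

The Fourier expansion of any function $\mathbb Z_q\to[-1,1]$ has mass at most $q$, so for $\lambda\ge\log q$ the theorem covers all such functions. Monotone functions need a much smaller $\lambda$. Put $\Lambda=2+\ln q$.

**Lemma 4.** *Let $g:\{0,\dots,q-1\}\to\{0,\dots,K\}$ be nondecreasing, and let $b\ge1$ be an integer with $(8bK\Lambda)^3\le2^\lambda$. Given sharings of at most $b$ values $x_\ell$, each server can locally compute a summary of $O(\log(kbK))$ bits. From the $k$ summaries, a circuit of size $\mathrm{poly}(k,\log(bK))$ recovers $\sum_\ell g(x_\ell)$ exactly, except with probability $1/512$.*

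Both statements are proved in Section 3.3.

### 3.2 A distributed protocol for selection

We now prove Theorem 1.2. Assume $\varepsilon\ge1/n$, since otherwise any fixed index meets the error bound. Let $q$ be the least odd integer greater than $n$. The tree is chosen as follows.

- In case (a), take $L=1$ and $\lambda=\lfloor k/A\rfloor$, and assign the leaves to distinct servers.
- In case (b), take $L=\lceil\log(\kappa+1)\rceil$ and $\lambda=\lfloor A^{-L}\sqrt{k/(2t)}\rfloor$. The public string is a uniformly random assignment. By Lemma 3, the corrupted set is harmless except with probability $2^{-\kappa-1}$.
- In case (c), take $L=\lceil\log(2t\log k)\rceil$ and the same formula for $\lambda$. A random assignment fails for a given set with probability at most $k^{-2t}$. There are at most $k^t$ sets of size $t$, so we can fix an assignment for which all of them are harmless.

Since $A^L=(2^L)^{\log A}$, in each case $\lambda/3\ge\sigma-1$ for suitable absolute constants $c$ and $C$. Set $b=\lfloor2^{\lambda/3}/(8K\Lambda)\rfloor$, and assume for now that $b\ge1$. The number of repetitions $R$ is fixed below.

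> **Algorithm 3: Distributed-locate-and-sample (the MPC protocol)**
>
> 1. Each user sends $R$ independent tree sharings of each of its coordinates.
> 2. The servers add their shares locally, obtaining $R$ independent sharings of each $x_\ell$.
> 3. The servers follow Algorithm 1. For each call to $\mathtt{Coin}$:
>    - They divide each index set being summed over into blocks of size $b$ and at most one smaller block.
>    - For every block, every $g_h$ in (1) and every repetition, each server computes its summary from Lemma 4.
>    - They give the summaries as private inputs to an MPC. It decodes them, takes the most frequent of the $R$ values for each block sum, and forms $W_0,W_1$ using (1).
>    - The same MPC flips the coin, with its probability accurate to within $2^{-R}$, and opens only the outcome.
> 4. The servers output the resulting index.

**Correctness.** Fix the assignment. Consider an *ideal experiment* in which the users share their inputs as above, but the coin outcomes come from running Algorithm 1 on $\boldsymbol x$ with fresh randomness. In this experiment the outcomes, and hence the block sums requested, are independent of the sharings. By Lemma 4, the vote for a requested block sum is wrong with probability at most $2^R\,512^{-R/2}\le2^{-R}$.

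There are at most $J+D$ coins and at most $d\cdot\mathrm{poly}(\log(nd))$ block sums. Couple the protocol with the ideal experiment so that they agree until a vote is wrong or finite precision changes a coin. For a suitable $R=O(\kappa+\log(nd))$, a union bound shows that they differ with probability at most

$$\delta_0=\min\{2^{-\kappa-3},\,1/(2d)\}.$$

By Lemma 2, the protocol has error less than $\Delta_0$ with probability at least $1-2/d$.

**Security.** By perfect security of the MPC calls, the adversary's view can be simulated exactly from the assignment, the corrupted users' inputs and coins, the corrupted servers' shares, and the coin outcomes.

Fix an assignment for which the corrupted servers are harmless, and two datasets that differ at an honest user. In the ideal experiment, everything except the coin outcomes has the same distribution on both datasets. The outcomes are independent of the rest and are $\varepsilon$-differentially private by Lemma 1.

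Applying the coupling to both datasets, the real view is $(\varepsilon,(1+e^\varepsilon)\delta_0)$-differentially private, and $(1+e^\varepsilon)\delta_0\le2^{-\kappa-1}$. Averaging over the assignment in case (b) adds at most $2^{-\kappa-1}$. The protocol is thus $(\varepsilon,2^{-\kappa})$-differentially private.

**Communication.** The servers communicate only in the $O(\log(nd))$ MPC calls. Each call evaluates a circuit of size $(1+d/b)\cdot\mathrm{poly}(k,\kappa,\log(nd))$. Since $K=O(\log(n)/\varepsilon)$,

$$d/b\le16K\Lambda\,2^{-\lambda/3}d=O(\log^2n)\cdot2^{-\sigma}d/\varepsilon .$$

It remains to treat $b=0$, which includes $\lambda=0$. Here the users send ordinary additive shares modulo $q$, and the MPC computes all weights itself. The analysis above applies without decoding errors. The cost is $d\cdot\mathrm{poly}(k,\kappa,\log(nd))$, which is within the claimed bound because $b=0$ means $8K\Lambda\,2^{-\lambda/3}>1$. This proves Theorem 1.2. ∎

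**Other costs.** A sharing contains at most $M^{2L}$ elements of $\mathbb Z_q$, so each user uploads $O(RM^{2L}d\log n)$ bits. For $t=1$ this is $O(Rk^2d\log n)$. In cases (b) and (c), $M^{2L}\le k^L$. The functions $\varphi_v$ have $2^{O(M)}$ terms in total. This is polynomial in $d$ in case (a) with $k=O(\log d)$, and quasi-polynomial whenever $k=\mathrm{polylog}(d)$.

### 3.3 Details on local evaluation

The argument in the overview uses the path $s\mapsto e^{is\theta}$ from $1$ to $z=e^{i\theta}$. As a function of $z$ it is discontinuous at $-1$, so it is not an expression of finite mass and cannot be passed on to the next level. The following substitute is constructed in the supplementary material.

**Lemma 5.** *There are a polynomial $u(s,z)$ in $s,z,z^{-1}$ and bounded real functions $p,\psi$ on the unit circle such that:*

1. *$u(0,z)=1$ and $u(1,z)=z$;*
2. *$|u(s,z)|\le\exp\big(-\mathrm{Im}(s)\,p(z)+\psi(z)\big)$ whenever $|s|=2$ and $|z|=1$;*
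3. *for every odd $h$, a uniform $h$-th root of unity $z$ satisfies $\mathbb E\,p(z)=0$ and $\mathbb E\,\psi(z)\le1/10$.*

We first handle one character at one node.

**Lemma 6.** *There are absolute constants $\beta,B,m_*>0$ with the following property. For every $m\ge m_*$ there are expressions $f_1,\dots,f_m$ in the Laurent monomials of $z_1,\dots,z_m$, of total mass at most $2^{Bm}$, where $f_a$ does not involve $z_a$. For every character $\chi$ of a finite abelian group $G$ of odd order and every $y\in G$,*

$$\Pr\Big[\,\Big|\chi(y)-\sum_af_a\big(\chi(r_1),\dots,\chi(r_m)\big)\Big|>2^{-\beta m}\Big]\le2^{-\beta m},$$

*where $r_1,\dots,r_m\in G$ are uniform subject to $\sum_jr_j=y$.*

*Proof.* Write $u_j=u(s,z_j)$ and $F(s)=\prod_ju_j$. For a polynomial $Q$ in $s$, let $\langle Q\rangle$ be the sum of the coefficients of $s^0,\dots,s^{m-1}$. Define

$$f_a=\Big\langle\prod_{j<a}(u_j-1)\prod_{j>a}u_j\Big\rangle .$$

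This does not involve $z_a$. If $U$ is the mass of $u$, the total mass of the $f_a$ is at most $m(U+1)^m\le2^{Bm}$ for an absolute constant $B$. Telescoping gives

$$F(s)=\sum_a\prod_{j<a}(u_j-1)\prod_{j>a}u_j+\prod_j(u_j-1).$$

The last product is divisible by $s^m$, because $u(0,z)=1$. Hence $\sum_af_a=\langle F\rangle$.

Now put $z_j=\chi(r_j)$, so that $F(1)=\chi(y)$. By Cauchy's estimate, the coefficient of $s^i$ in $F$ has modulus at most $2^{-i}\max_{|s|=2}|F(s)|$. Summing over $i\ge m$ and using Lemma 5,

$$|F(1)-\langle F\rangle|\le2^{1-m}\exp\Big(2\Big|\sum_jp(z_j)\Big|+\sum_j\psi(z_j)\Big).\tag{2}$$

The variables $z_1,\dots,z_{m-1}$ are independent and uniform on $\chi(G)$, which is the group of $h$-th roots of unity for some odd $h$. The variable $z_m$ changes each sum by $O(1)$. By Hoeffding's inequality, for large $m$ we have $|\sum_jp(z_j)|\le m/10$ and $\sum_j\psi(z_j)\le m/5$, except with probability $e^{-\Omega(m)}$. The constants depend only on the bounds on $p$ and $\psi$.

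On this event, (2) is at most $2^{1-m}e^{0.4m}\le2e^{-0.29m}$. Taking $\beta$ small enough and $m_*$ large enough completes the proof. ∎

*Proof of Theorem 3.1.* Fix an integer $A\ge\max\{2,\,m_*,\,(3+2B)/\beta\}$. We construct expressions $\Phi_0,\dots,\Phi_L$ that depend only on $\varphi$. Each term of $\Phi_l$ has the form $c\,\chi(y_v)$, where $v$ is a node at depth $l$ and $\chi$ is a character of $G_l$.

Start with $\Phi_0=\varphi(x)$. To obtain $\Phi_l$, replace each term $c\,\chi(y_v)$ of $\Phi_{l-1}$ by

$$c\sum_af_a\big(\chi(r_1),\dots,\chi(r_{m_l})\big),$$

where the $r_j$ are the summands drawn at $v$. A monomial of $f_a$ has the form $\prod_{j\ne a}\chi(r_j)^{n_j}$ with integers $n_j$. This is a character of $G_l$ evaluated at the value of child $a$, so $\Phi_l$ has the required form.

Let $\mu_l$ be the mass of $\Phi_l$. Then $\mu_l\le2^{Bm_l}\mu_{l-1}$. Since $A\ge2$,

$$\log\mu_l\le\lambda+B(m_1+\dots+m_l)\le(1+2B)\,m_l .$$

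All the groups $G_l$ have odd order, so Lemma 6 applies to each term of $\Phi_{l-1}$ after conditioning on the value of its node. By the union bound and the triangle inequality, $|\Phi_l-\Phi_{l-1}|\le\zeta_l$ except with probability $\zeta_l$, where

$$\zeta_l=\mu_{l-1}2^{-\beta m_l}\le2^{(1+2B-\beta A)m_{l-1}}\le2^{-2m_{l-1}}\le2^{-\lambda-l}.$$

The last step uses $m_{l-1}\ge\max(\lambda,l)$. Thus $\sum_l\zeta_l\le2^{-\lambda}$. Let $\varphi_v$ be the sum of the terms of $\Phi_L$ that belong to leaf $v$. ∎

*Proof of Lemma 4.* Assume $g\neq0$, and write $g(x)=\sum_{|\xi|<q/2}\hat g(\xi)e^{2\pi i\xi x/q}$. For the indicator of an interval, the coefficient at $0$ is at most $1$. The coefficient at $\xi\ne0$ has modulus at most $1/(q|\sin(\pi\xi/q)|)\le1/(2|\xi|)$. As $g$ is a sum of at most $K$ such indicators, $N=\sum_\xi|\hat g(\xi)|\le K\Lambda$.

We sparsify by sampling, following [BS92]. Draw $Y=\lceil128b^2K^2\Lambda^3\rceil$ independent frequencies $\xi_j$ with probabilities $|\hat g(\xi)|/N$, and put

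$$\varphi(x)=\frac NY\sum_{j=1}^Y\frac{\hat g(\xi_j)}{|\hat g(\xi_j)|}\,e^{2\pi i\xi_jx/q}.$$

For each $x$ this has expectation $g(x)$, and Hoeffding's inequality gives

$$\Pr\big[\,|\mathrm{Re}\,\varphi(x)-g(x)|>1/(8b)\big]\le2e^{-Y/(128b^2N^2)}\le2e^{-\Lambda}<1/q.$$

Some choice of frequencies therefore works for all $x$. Fix one for each $g$ as part of the protocol. Since $N\le Y$, its mass is $Y\le(8bK\Lambda)^3\le2^\lambda$, and Theorem 3.1 applies.

Each server adds up $\mathrm{Re}\,\varphi_v(y_v)$ over its leaves and over the given sharings. Except with probability $b2^{-\lambda}\le1/512$, these $k$ numbers sum to within $1/8+1/512$ of the integer $\sum_\ell g(x_\ell)\in[0,bK]$.

Each server rounds its number to within $1/(8k)$, using $O(\log k)$ fractional bits, and reduces it modulo the least power of two exceeding $bK$. This is its summary. The total error is below $1/2$, so adding the summaries and rounding to the nearest integer, modulo the same power of two, recovers the sum. ∎

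## 4 Lower bound on server communication

In the *number-on-the-forehead* model, $\rho$ players write on a common blackboard, and player $j$ sees all of $X_1,\dots,X_\rho\in\{0,1\}^d$ except $X_j$. Set disjointness asks whether some coordinate is $1$ in all the vectors. Sherstov [She14] proved that every public-coin protocol for it with error $1/3$ uses $\Omega(\sqrt d/(\rho2^\rho))$ bits.

**Theorem 4.1.** *Let $1\le t<k$ and $\rho=\lceil k/t\rceil$. Let $E\ge0$ be an integer, and suppose $n\ge\rho(E+1)$, $\varepsilon\le1$ and $\delta\le1/(100n)$. Suppose a protocol is $(\varepsilon,\delta)$-differentially private against $t$ servers and has error at most $E$ with probability at least $0.9$ on every dataset. Then its server communication $\Gamma$ satisfies*

$$\Gamma+\rho(E+1)+\log d=\Omega\left(\frac{\sqrt d}{\rho2^\rho}\right).$$

*This holds even if no user is corrupted and the servers share arbitrary correlated randomness that is independent of the users' inputs and coins.*

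*Proof.* We build a protocol for disjointness. Partition the servers into sets $T_1,\dots,T_\rho$ of size at most $t$. Player $j$ will simulate $T_j$. Form $\rho$ teams of $E+1$ users, give every user in team $j$ the vector $X_j$, and give all other users the zero vector.

A coordinate common to all the $X_j$ has sum $\rho(E+1)$, and any other coordinate has sum at most $(\rho-1)(E+1)$. If a common coordinate exists, every index with error at most $E$ is therefore a common coordinate.

The players use public coins to sample the public string $\omega$, the servers' randomness, and the messages of the users outside the teams. It remains to generate the messages of team $j$, whose input player $j$ cannot see.

Fix a user in team $j$. Let $P_\omega$ and $Q_\omega$ be the distributions of its tuple of messages to $T_j$ on inputs $X_j$ and $0$, and put

$$\delta_\omega=\sum_y\max\{0,\,P_\omega(y)-e^\varepsilon Q_\omega(y)\}.$$

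Privacy against $T_j$, applied to the event $\{(\omega,y):P_\omega(y)>e^\varepsilon Q_\omega(y)\}$, gives $\mathbb E\,\delta_\omega\le\delta$. There is a distribution $P'_\omega\le e^\varepsilon Q_\omega$ at total variation distance $\delta_\omega$ from $P_\omega$. To obtain it, move the excess mass to the points where $P_\omega<e^\varepsilon Q_\omega$, which have room for $e^\varepsilon-1+\delta_\omega$ in total.

The players publicly draw $y_1,y_2,\dots$ from $Q_\omega$. A player other than $j$ accepts each $y_i$ with probability $P'_\omega(y_i)/(e^\varepsilon Q_\omega(y_i))$ and announces the first accepted index in unary. This takes $e^\varepsilon<3$ bits in expectation. The accepted tuple has distribution $P'_\omega$ and is now known to everyone.

The players other than $j$ all know $X_j$. Using the same public coins, they sample the user's remaining messages from their conditional distribution given the accepted tuple. They use a default value if the tuple has probability zero under $P_\omega$.

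Repeat this independently for every team member. Each player $j$ now knows all messages addressed to $T_j$. The joint distribution of all messages and server randomness is within $n\delta\le0.01$ of the true one. The players abort if the announcements exceed $300\rho(E+1)$ bits, which has probability at most $0.01$ by Markov's inequality.

Finally, they simulate the servers on the blackboard for at most $\Gamma$ bits and announce the output index. Two more bits reveal whether it is a common coordinate, and they answer "intersecting" only if it is. They err with probability at most $0.12$ and write at most $\Gamma+300\rho(E+1)+\lceil\log d\rceil+2$ bits. Sherstov's bound completes the proof. ∎

Substituting $\rho=3$ and $\rho\le\frac14\log d+1$ gives the following.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1:*

- *if $k=2t+1$ and $E=o(\sqrt d)$, then $\Gamma=\Omega(\sqrt d)$;*
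- *if $k\le\frac t4\log d$ and $E\le d^{1/5}$, then $\Gamma=\Omega(d^{1/4}/\log d)$.*

Two gaps remain. For $t\ge2$, the required ratio $k/t$ is determined only up to factors polylogarithmic in $d/(\varepsilon\delta)$. For three servers, the optimal communication lies between $\sqrt d$ and $d$, up to logarithmic factors.

## 5 Related work

Steinke [Ste20] proposed running noisy argmax inside an MPC, and Damgård et al. [DKN+23] developed this into an efficient protocol. Their local truncation of integer shares is the starting point of our work. Asi et al. [AFN+26] reduce selection to a nearly linear number of sparse vector queries. Cheu and Yan [CY23] prove sample complexity lower bounds for non-interactive servers, whereas Theorem 4.1 concerns the communication of interactive servers. With threshold fully homomorphic encryption, sublinear communication is possible for few servers, but privacy is then only computational. Algorithm 1 is built on the exponential mechanism [MT07]. Private narrowing of a range inside an MPC was used for medians in [BK20].

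Evaluating functions locally on shares is the subject of share conversion [CDI05] and homomorphic secret sharing [BGI+18]. With independent users and unconditional privacy, the standard method evaluates polynomials of degree less than $k/t$, and this bound is optimal for exact multiplication [BIW10]. Barkol and Ishai [BI05] use probabilistic polynomials to evaluate constant-depth circuits with polylogarithmically many servers. For thresholds of $n$ bits, the polynomials of [AW15] lead to about $t\sqrt{n\log d}$ servers. The number of servers in Theorem 1.2 is independent of $n$.

One level of Algorithm 2 is replicated sharing [ISN87], which gives the servers number-on-the-forehead views. Assigning each low-degree monomial to a player who sees it goes back to Håstad and Goldmann [HG91]. Protocols for composed functions in that model appear in [Gro94, BGKL03, CS14, Ham17]. The closest is that of Chattopadhyay and Saks, which needs about $q\log d$ players over $\mathbb Z_q$. These protocols correspond to a single corrupted server.

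Our recursion follows the player simulation method of Hirt and Maurer [HM00], in the formula-based form of Cohen et al. [CDI+13], with a random assignment as in [Val84]. The new ingredient is the mass bound of Lemma 6, which keeps evaluation non-interactive through all levels of the recursion.

Boyle et al. [BGI+18] derived limitations of multi-input homomorphic secret sharing from communication complexity, and Theorem 4.1 follows that approach. To handle shares that are only differentially private, it uses rejection sampling in the manner of Bassily and Smith [BS15].

## A Supplementary material

### A.1 Privacy of Algorithm 1

*Proof of Lemma 1.* On neighboring datasets each $x_\ell$ changes by at most $1$. Condition on the earlier coin outcomes, which determine the current weight function. By (W2), every weight and every sum of weights changes by a factor within $e^{\pm(H/\Delta+1/K)}$.

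In Line 2 the second argument of $\mathtt{Coin}$ is fixed. The probability of either outcome in iteration $j$ therefore changes by a factor of at most $\exp((3D+2j+2)/\Delta_j+1/K)$.

The sequence of outcomes in Line 4 is in bijection with the returned index $\ell$, and has probability $w(x_\ell)/\sum_iw(x_i)$. This changes by a factor of at most $\exp(4D/\Delta_0+2/K)$.

Using $\sum_{j\ge1}(2/3)^j=2$ and $\sum_{j\ge1}j(2/3)^j=6$, the total privacy loss is at most

$$\frac{(6D+16)+4D}{\Delta_0}+\frac{J+2}K\le\frac{26D}{\Delta_0}+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### A.2 Smoothing the angle

*Proof of Lemma 5.* Let $\eta=e^{-2\pi}/90$, and write $z=e^{i\theta}$ with $\theta\in(-\pi,\pi]$. Let $p_0$ be the odd, continuous, $2\pi$-periodic function that equals $\theta$ on $[0,\pi-\eta]$ and decreases linearly to $0$ on $[\pi-\eta,\pi]$.

By Fejér's theorem, some Fejér mean $p$ of $p_0$ is uniformly within $\eta$ of $p_0$. It is a real, odd trigonometric polynomial with $|p|\le\pi$, and we regard it as a Laurent polynomial $p(z)$. Let $P$ be a Taylor polynomial of $e^{iy}$ at $0$ that is accurate to within $\eta$ for all complex $|y|\le2\pi$. Define

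$$u(s,z)=P\big(s\,p(z)\big)+s\big(z-P(p(z))\big),\qquad\psi(z)=e^{2\pi}\big(3\eta+2\,|z-e^{ip(z)}|\big).$$

Property 1 follows from $P(0)=1$.

For property 2, let $|s|=2$. Then

$$|u(s,z)-e^{isp(z)}|\le\eta+2\big(\eta+|z-e^{ip(z)}|\big)=e^{-2\pi}\psi(z).$$

Since $|e^{isp(z)}|=e^{-\mathrm{Im}(s)p(z)}\ge e^{-2\pi}$, we get $|u(s,z)|\le e^{-\mathrm{Im}(s)p(z)}(1+\psi(z))$. The inequality $1+\psi\le e^\psi$ gives the claim.

For property 3, the $h$-th roots of unity are closed under conjugation and $p$ is odd in $\theta$, so $\mathbb E\,p(z)=0$. Because $h$ is odd, their angular distances from $-1$ are odd multiples of $\pi/h$. If $\eta\le\pi/h$, none has $|\theta|>\pi-\eta$. Otherwise at most $\eta h/\pi+1\le\eta h$ of them do. All remaining roots satisfy $|z-e^{ip(z)}|\le\eta$. Hence $\mathbb E\,|z-e^{ip(z)}|\le\eta+2\eta$, and

$$\mathbb E\,\psi(z)\le9\eta e^{2\pi}=1/10.\qquad∎$$
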